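# Kernel Debiased Plug-in Estimation Revisited: An Elementary Proof of Efficiency without Donsker Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a target parameter at a flexible estimate of the data distribution usually leaves a first-order error, the "plug-in bias." The *kernel debiased plug-in estimator* (KDPE) of Cho, Mukhin, Gan and Malenica removes this error for many parameters at once, by iterating likelihood updates along a universal *reproducing kernel Hilbert space* (RKHS). Their main theorem states that KDPE is asymptotically linear and efficient. Its proof approximates the influence function within the RKHS and appeals to empirical process theory. We give a short, self-contained proof, based on the observation that an interior fixed point of KDPE is the empirical distribution. We show that (i) the plug-in bias is exactly zero, (ii) the theorem holds with its Donsker assumption deleted, and (iii) its remaining hypotheses can hold only when the true distribution has finite support. The only probabilistic tool needed is Chebyshev's inequality.

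## 1. Introduction

Many statistical problems ask for a feature $\psi(P^*)$ of an unknown distribution $P^*$, given $n$ independent draws from it. The plug-in approach fits a distribution $\widehat P$ and reports $\psi(\widehat P)$. When the fit is regularized, its bias can dominate the $n^{-1/2}$ sampling error.

One-step correction (Bickel et al., 1998), targeted maximum likelihood estimation (TMLE; van der Laan and Rubin, 2006) and double machine learning (Chernozhukov et al., 2018) remove this bias using the influence function (IF) of $\psi$. Cho et al. (2024) proposed KDPE, which replaces the IF direction in TMLE by all mean-zero directions in a universal RKHS. Their Theorem 2 states that the resulting fit $P_n^\infty$ has negligible plug-in bias and gives an efficient estimator of every sufficiently regular parameter.

**Contributions.** We prove that theorem by identifying $P_n^\infty$ before any parameter is considered. Our proof

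1. is *elementary*: it uses one derivative, one fact of linear algebra, the definition of a universal kernel, and the variance of a sample proportion; and
2. gives a *stronger statement*: the plug-in bias vanishes exactly, and the approximation and Donsker condition of Cho et al. (Assumption 5) is not needed.

The proof also shows that the hypotheses are more restrictive than they appear, since they force $P^*$ to have finite support. This is a consequence of the original assumptions and is not an assumption that we add.

Section 2 fixes the setting. Section 3 recalls KDPE and its assumptions and states the results. Section 4 examines their scope on two data-generating processes (DGPs). The whole proof of the theorem is in Appendices B.1 and B.2.

### 1.1 Related Works

Two lines of work bear on this paper: 1) efficiency proofs by score approximation, and 2) kernel embeddings of measures. The original proof belongs to the first, and ours draws on the second.

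A likelihood maximizer solves many score equations, and it is efficient if one of those scores approximates the IF well enough. This idea underlies the theory of sieve estimators (Shen, 1997) and of the undersmoothed highly adaptive lasso (van der Laan et al., 2019). Cho et al. (2024, Appendix B.5) apply it to KDPE, in the only earlier proof of their theorem that we know of. They construct a mean-zero kernel, show that its RKHS is dense in the tangent space, and derive score equations through a representer theorem. They then change measure, select an approximant of the IF for each sample, and control two empirical process terms. Our main proof needs the score equations, which it obtains in one line, and none of the other steps.

Universal kernels are known to distinguish probability measures (Gretton et al., 2006) and, more generally, finite signed measures (Sriperumbudur et al., 2011). The density argument in Appendix B.1 is a special case of the latter result, which we reprove. Our last step is the classical delta-method reasoning for multinomial frequencies. What we add is the observation that these two facts settle the theorem. We are not aware of an earlier identification of the KDPE fixed point.

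## 2. Problem Setup and Preliminaries

We work in the setting of Cho et al. (2024). The observations $O_1,\dots,O_n$ are i.i.d. from $P^*$ on a closed set $\mathcal O\subset\mathbb R^d$. The nonparametric model $\mathcal M$ contains $P^*$ and is dominated by a $\sigma$-finite measure. The target parameter is a map $\psi:\mathcal M\to\mathbb R$. Vector-valued targets are handled one coordinate at a time.

**Notation.** We write $p$ for the density of $P$, $Pf=\int f\,dP$, and $\mathbb P_n=n^{-1}\sum_i\delta_{O_i}$. The space $L_0^2(P)$ consists of the $f\in L^2(P)$ with $Pf=0$. The symbols $o_{P^*}$ and $O_{P^*}$ have their usual meanings, with outer probability where measurability fails. Appendix A lists further symbols.

### 2.1 Asymptotically Linear Estimators

We take $\psi$ to be pathwise differentiable with IF $\phi_P\in L_0^2(P)$. That is, its derivative along a smooth path through $P$ with score $h$ is $P[\phi_Ph]$. We fix a real-valued version of each $\phi_P$.

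**Definition 1** (Asymptotic linearity). An estimator $\widehat\psi_n$ is asymptotically linear with influence function $\phi_{P^*}$ if
$$\widehat\psi_n-\psi(P^*)=\mathbb P_n\phi_{P^*}+o_{P^*}(n^{-1/2}).$$

This expansion is the standard characterization of an efficient estimator (van der Vaart, 1998, Section 25.3). It is what efficiency means in the theorem of Cho et al. and here.

### 2.2 Plug-in Bias

The remainder $R_2$ is defined by the von Mises expansion
$$\psi(\bar P)-\psi(P)=(\bar P-P)\phi_{\bar P}+R_2(\bar P,P),\qquad \bar P,P\in\mathcal M.\tag{1}$$
The *plug-in bias* of an estimate $\widehat P$ is $\mathbb P_n\phi_{\widehat P}$. TMLE drives it to zero by repeatedly maximizing the likelihood in the direction of the current IF.

### 2.3 RKHS Preliminaries

Let $K$ be a bounded positive-definite kernel on $\mathcal O$ whose RKHS $\mathcal H_K$ consists of continuous functions vanishing at infinity. We use the same notion of universality as Cho et al. (2024, Property 1), which comes from Carmeli et al. (2010).

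**Definition 2** (Universal kernel). The kernel $K$ is universal if $\mathcal H_K$ is dense in $L^r(\mu)$ for every Borel probability measure $\mu$ on $\mathcal O$ and every $1\le r<\infty$.

The Gaussian kernel is an example. We need only the weakest case, $r=1$. For $P\in\mathcal M$, put $\mathcal H_P=\{h\in\mathcal H_K:Ph=0\}$.

## 3. Debiasing with RKHS

**Local fluctuations.** Around $P\in\mathcal M$, KDPE searches the submodel
$$\widetilde{\mathcal M}_P=\{(1+h)p:\ h\in\mathcal H_P,\ (1+h)p>0\}\cap\mathcal M.\tag{2}$$

**Regularized MLE.** Fix $\lambda\ge0$. Up to a term that does not depend on $h$, the penalized negative log-likelihood of $(1+h)p$ is
$$J_n(h)=-\mathbb P_n\log(1+h)+\lambda\|h\|_{\mathcal H_K}^2.\tag{3}$$
Starting from a pre-estimate $P_n^0$, KDPE sets $p_n^{\ell+1}=(1+h^\ell)p_n^\ell$, where $h^\ell$ minimizes (3) among the directions allowed by $\widetilde{\mathcal M}_{P_n^\ell}$. Its output $P_n^\infty$ is the limit of these iterates.

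### 3.1 Efficiency of the Kernel Debiased Plug-in Estimator

The hypotheses below are those of Cho et al., with their numbering. We require Assumptions 3–5 only on events $E_n$ whose probabilities tend to one. This covers the case in which they hold almost surely.

**Assumption 1(i).** $\|\phi_{P_n^\infty}-\phi_{P^*}\|_{L^2(P^*)}=o_{P^*}(1)$.

**Assumption 2.** $R_2(P_n^\infty,P^*)=o_{P^*}(n^{-1/2})$.

**Assumption 3** (Interior fixed point). The iterates converge to a limit $P_n^\infty$ interior to $\mathcal M$. This limit is an interior point of $\widetilde{\mathcal M}_{P_n^\infty}$ at which the risk (3) has a local minimum.

**Assumption 4.** (i) $K$ is universal. (ii) The density ratio $p^*/p_n^\infty=dP^*/dP_n^\infty$ lies in $L^2(P_n^\infty)$. (iii) $\phi_{P_n^\infty}\in L^2(P^*)$.

**Assumption 5.** There is a $P^*$-Donsker class $\mathcal F$ such that $\phi_{P_n^\infty}$ is the $L^2(P^*)$-limit of a sequence in $\mathcal H_{P_n^\infty}\cap\mathcal F$.

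In the original wording of Assumption 5, $\mathcal F$ is the union of the tails of the approximating sequences. As in the original proof, one class serves for all $n$.

Apart from universality and the integrability in 4(iii), we take just two facts from Assumptions 3 and 4. On $E_n$,
$$t=0\ \text{ is a two-sided local minimizer of }\ t\mapsto J_n(th)\quad\text{for each }h\in\mathcal H_{P_n^\infty},\tag{4}$$
$$P^*\ll P_n^\infty.\tag{5}$$
Condition (4) is the interior local minimum restricted to a line. Condition (5) says that the density ratio in Assumption 4(ii) exists. Cho et al. also make (5) an explicit part of Assumption 3: their footnote 10 specifies that being interior to $\mathcal M$ includes the conditions of their Lemma 1, the first of which is (5).

**Proposition 1** (The fixed point). *If $K$ is universal and (4) holds, then $P_n^\infty=\mathbb P_n$.*

This statement is deterministic and involves no target parameter. It is proved in Appendix B.1 and leads directly to the main result.

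**Theorem 1** (Asymptotic linearity and efficiency of KDPE). *Let $\psi$ be pathwise differentiable, with influence function $\phi_P\in L_0^2(P)$ and expansion (1). Under Assumptions 1(i), 2, 3 and 4, the plug-in bias $\mathbb P_n\phi_{P_n^\infty}$ is zero on $E_n$, hence $o_{P^*}(n^{-1/2})$, and*
$$\psi(P_n^\infty)-\psi(P^*)=\mathbb P_n\phi_{P^*}+o_{P^*}(n^{-1/2}).\tag{6}$$

Theorem 2 of Cho et al. has these hypotheses together with Assumption 5, so it follows from Theorem 1.

The proof (Appendix B.2) has three steps. In Step 1, the identity $P_n^\infty=\mathbb P_n$ makes the bias vanish, because an IF has mean zero under its own distribution. In Step 2, the same identity and (5) show that $P^*$ has finite support. In Step 3, the one remaining error term is a finite sum, which Chebyshev's inequality controls.

**Remark 1** (Comparison with the original proof). Our argument also avoids two difficulties in the original one. First, that proof bounds its term $(d)$ by Assumption 1(ii), a Donsker condition on the estimated IFs which the theorem does not list. Second, its change of measure uses $Q[wf^2]\le Q[w]\,Q[f^2]$, with $Q=P_n^\infty$ and $w=dP^*/dQ$. This inequality fails for $f=\mathbf 1\{w>1\}$ unless $Q=P^*$, although Assumption 5(i) supplies the approximation that the step was meant to give.

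One might read Assumptions 3 and 4 more weakly, so that $p^*/p_n^\infty$ is constrained only where $p_n^\infty>0$ and (5) is not implied. The original theorem has a short proof under that reading too (Appendix B.3).

**Proposition 2** (Without absolute continuity). *The conclusions of Theorem 1 remain true if (5) is dropped and Assumption 5 is imposed.*

## 4. Examples and Scope

**DGP1: Finite support.** The hypotheses of Theorem 1 can be met. Let $\mathcal O$ be finite, let $\mathcal M$ consist of all strictly positive mass functions, let $K$ be universal, and take $\lambda=0$. A dense subspace of a finite-dimensional space is the whole space, so $\mathcal H_K=\mathbb R^{\mathcal O}$. Taking $h=q/p-1$ for $q\in\mathcal M$ then shows that $\widetilde{\mathcal M}_P=\mathcal M$.

Let $E_n$ be the event that every point of $\mathcal O$ is observed. Its probability tends to one. On $E_n$, the empirical distribution lies in $\mathcal M$ and is the unique maximizer of the likelihood. Thus $P_n^\ell=\mathbb P_n$ for all $\ell\ge1$, and Assumptions 3 and 4 hold. If $\psi$ is twice continuously differentiable on the open simplex, then $P\mapsto\phi_P$ is continuous and Taylor's theorem gives $R_2(P_n^\infty,P^*)=O_{P^*}(1/n)$. So Assumptions 1(i) and 2 hold as well.

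**DGP2: A continuous covariate.** Suppose that $P^*$ has no atoms. A $\sigma$-finite measure gives positive mass to at most countably many points, and the sample avoids these points almost surely. Hence $\mathbb P_n\notin\mathcal M$ almost surely. By Proposition 1, Assumption 3 then fails almost surely for every universal kernel, whether or not (5) is required.

The simulations of Cho et al. have a continuous covariate, but they use a modified algorithm. It stops at a positive tolerance, bounds the density, and updates only selected conditional distributions. Proposition 1 concerns the exact fixed point of their theorem and does not conflict with those numerical findings.

## 5. Conclusions and Practical Implications

The efficiency theorem for KDPE follows from the identity $P_n^\infty=\mathbb P_n$ and a variance calculation. The identity explains why a single fit debiases every parameter, and it makes Assumption 5 unnecessary.

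For an analyst with continuous data, it also means that the stopping rule or a restriction on the updates must be part of any guarantee. Appendix B.3 gives a sufficient condition for efficiency in that case. Verifying this condition, together with Assumptions 1(i) and 2, for a concrete stopping rule is a separate problem that we do not address.

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1998). *Efficient and Adaptive Estimation for Semiparametric Models*. Springer.

Carmeli, C., De Vito, E., Toigo, A., and Umanità, V. (2010). Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8. arXiv:0807.1659.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

Cho, B., Mukhin, Y., Gan, K., and Malenica, I. (2024). Kernel debiased plug-in estimation: Simultaneous, automated debiasing without influence functions for many target parameters. *International Conference on Machine Learning*, PMLR 235. arXiv:2306.08598.

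Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. (2006). A kernel method for the two-sample-problem. *Advances in Neural Information Processing Systems*, 19.

Shen, X. (1997). On methods of sieves and penalization. *The Annals of Statistics*, 25.

Sriperumbudur, B. K., Fukumizu, K., and Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *Journal of Machine Learning Research*, 12. arXiv:1003.0887.

van der Laan, M. J., Benkeser, D., and Cai, W. (2019). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.

van der Laan, M. J., and Rubin, D. (2006). Targeted maximum likelihood learning. *The International Journal of Biostatistics*, 2.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## A. Notation

| Symbol | Meaning |
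|---|---|
| $\mathcal H_P$ | functions in $\mathcal H_K$ with mean zero under $P$ |
| $J_n$ | the penalized risk (3) |
| $E_n$ | the event on which Assumptions 3 and 4 (and 5, when imposed) hold |
| $\phi_n$ | the estimated influence function $\phi_{P_n^\infty}$ |
| $\Delta_n$ | the difference $\phi_n-\phi_{P^*}$ |
| $\pi_x$ | the point mass $P^*(\{x\})$ |

## B. KDPE Theory

### B.1 Proof of Proposition 1

Write $Q=P_n^\infty$. By (4),
$$0=\frac{d}{dt}\Big|_{t=0}J_n(th)=-\mathbb P_nh\qquad\text{for every }h\in\mathcal H_K\text{ with }Qh=0.\tag{7}$$
A linear functional that vanishes on the null space of another is a multiple of it. So there is $c\in\mathbb R$ with $\mathbb P_nf=c\,Qf$ for all $f\in\mathcal H_K$.

Let $\mu=(\mathbb P_n+Q)/2$. For any Borel set $B$ and any $f\in\mathcal H_K$,
$$|\mathbb P_n(B)-c\,Q(B)|=|(\mathbb P_n-c\,Q)(\mathbf 1_B-f)|\le2(1+|c|)\,\|\mathbf 1_B-f\|_{L^1(\mu)}.$$
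By universality, the right side can be made arbitrarily small. Hence $\mathbb P_n(B)=c\,Q(B)$ for every $B$, and $B=\mathcal O$ gives $c=1$. $\square$

### B.2 Proof of Theorem 1

**Step 1: The bias is zero.** On $E_n$, Proposition 1 gives $P_n^\infty=\mathbb P_n$. Since $\phi_n\in L_0^2(P_n^\infty)$,
$$\mathbb P_n\phi_n=P_n^\infty\phi_n=0.$$
Substituting $P_n^\infty=\mathbb P_n$ in (1) and using $P^*\phi_{P^*}=0$, we also have, on $E_n$,
$$\psi(P_n^\infty)-\psi(P^*)=\mathbb P_n\phi_{P^*}+(\mathbb P_n-P^*)\Delta_n+R_2(P_n^\infty,P^*).\tag{8}$$

**Step 2: The support is finite.** Choose any $m$ with $E_m\neq\emptyset$ and any sample in $E_m$. For that sample, (5) and Proposition 1 give $P^*\ll\mathbb P_m$, so $P^*$ is concentrated on finitely many points. Thus $S=\{x:\pi_x>0\}$ is finite and $P^*(S)=1$. The set $S$ depends only on $P^*$, and almost surely it contains every observation.

**Step 3: The middle term of (8) is negligible.** By Step 2, almost surely on $E_n$,
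$$\sqrt n\,(\mathbb P_n-P^*)\Delta_n=\sum_{x\in S}\sqrt n\,\big(\mathbb P_n(\{x\})-\pi_x\big)\cdot\Delta_n(x).$$
In each summand, the first factor has mean zero and variance $\pi_x(1-\pi_x)$, so it is $O_{P^*}(1)$ by Chebyshev's inequality. The second factor satisfies
$$|\Delta_n(x)|\le\pi_x^{-1/2}\,\|\Delta_n\|_{L^2(P^*)}=o_{P^*}(1)$$
by Assumption 1(i). Since $S$ is fixed and finite, the sum is $o_{P^*}(1)$.

The last term of (8) is $o_{P^*}(n^{-1/2})$ by Assumption 2, and the probability of $E_n$ tends to one. This proves (6). $\square$

### B.3 Proof of Proposition 2

This subsection is not needed for Theorem 1. It is a condensed form of the score approximation argument credited in Section 1.1, and it uses one textbook fact.

**Lemma 1** (van der Vaart, 1998, Lemma 19.24). *Let $\mathcal F$ be a $P^*$-Donsker class of measurable functions, and let $g_n$ be random elements of $\mathcal F$ with $\|g_n-g\|_{L^2(P^*)}=o_{P^*}(1)$ for some fixed $g\in L^2(P^*)$. Then $(\mathbb P_n-P^*)(g_n-g)=o_{P^*}(n^{-1/2})$.*

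Proposition 1 does not use (5), so $\mathbb P_n\phi_n=0$ on $E_n$, as in Step 1 above.

On $E_n$, use Assumption 5 to choose $g_n\in\mathcal H_{P_n^\infty}\cap\mathcal F$ with $\|g_n-\phi_n\|_{L^2(P^*)}\le1/n$. Off $E_n$, let $g_n$ be a fixed member of $\mathcal F$. On $E_n$ we have $P_n^\infty\phi_n=0$, and $\mathbb P_ng_n=0$ by (7). Therefore (1) gives
$$\psi(P_n^\infty)-\psi(P^*)-R_2(P_n^\infty,P^*)=-P^*\phi_n=(\mathbb P_n-P^*)g_n+P^*(g_n-\phi_n).\tag{9}$$
The last term is at most $1/n$ in absolute value. Assumption 1(i) gives $\|g_n-\phi_{P^*}\|_{L^2(P^*)}=o_{P^*}(1)$, so Lemma 1 yields
$$(\mathbb P_n-P^*)g_n=\mathbb P_n\phi_{P^*}+o_{P^*}(n^{-1/2}).$$
Together with Assumption 2, this proves (6). $\square$

**Remark 2** (Approximate score equations). The derivation of (6) from (9) uses neither $P_n^\infty=\mathbb P_n$ nor finite support. If $\mathbb P_ng_n\ne0$, the right side of (9) only gains the term $-\mathbb P_ng_n$. Hence (6) holds for any estimate $\widehat P_n$ satisfying Assumptions 1(i) and 2, provided there are $g_n$ in a fixed $P^*$-Donsker class for which both $\|g_n-\phi_{\widehat P_n}\|_{L^2(P^*)}$ and $\mathbb P_ng_n$ are $o_{P^*}(n^{-1/2})$.
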